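# Prime Epistemic Actions

Claude

*Autonomous unpublished manuscript*

### Composition, Recursion and Finite Bases for Learning Programs

**Abstract.** Can every epistemic action be carried out by performing simple actions one after another? We answer this for finite K45 action models with at least two agents, infinitely many atoms, modal preconditions and no factual change. On the class of all K45 states the answer is no. No finite set of action signatures generates all actions, even with composition, choice and iteration, and the recursion hierarchy of learning programs stays strict at every level under these operations. On serial states, which include all KD45 and S5 states, the answer is yes, provided that intermediate states may be non-serial. Three schemes then generate everything, and every action is one fixed program with a single recursion followed by a recursion-free program. The proviso is necessary. In particular, S5 actions have no finite basis of S5 signatures.

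## 1 Introduction

Two facts organize classical recursion theory. A few schemes generate all computable functions, and by Kleene's normal form theorem [12] a single use of unbounded search is always enough. Ardeshir and Ramezanian [1] proposed a similar theory for *epistemic functions*, the maps on epistemic states induced by action models [4, 5]. They described all finite K45 action models by learning programs, and they arranged these programs in a hierarchy according to their use of the recursion operator $\mu$.

Their calculus omits the first operation of recursion theory, which is composition. It also compares action models up to bisimilarity, although different models can induce the same function. Both points matter. A sequence of small actions has a large product model, and each action can read, through its preconditions, the traces left by earlier ones. So the question behind their programme remains:

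> Can all epistemic functions be obtained by composing simple ones?

Here "simple" may mean of bounded size or of bounded recursion. We settle both versions. Throughout there are finitely many agents, at least two, and infinitely many atoms. Preconditions are formulas of basic epistemic logic, and actions do not change facts.

1. **On all K45 states there is no finite basis.** For every $n$, some action cannot be computed from actions with at most $n$ events, whatever their preconditions, even with choice and iteration (Theorem 3.5). The same holds for arbitrary action models on arbitrary Kripke models.
2. **On all K45 states composition cannot replace recursion.** For every $k$, some learning program with $k+1$ recursion variables cannot be computed in this way from programs with $k$ variables (Theorem 3.6).
3. **On serial states both facts of recursion theory hold**, if intermediate states may be non-serial. Every action is one fixed program with a single $\mu$ followed by a recursion-free program (Theorem 4.2). It is also a composition of logarithmically many instances of three schemes (Theorem 4.4).
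4. **If intermediate states must be serial, there is again no finite basis**, even for S5 actions on finite S5 states (Theorem 4.5).

The first two results come from a family of *prime* actions. Each is built on an automaton, and however it is decomposed, a single factor must contain the whole automaton (Theorem 3.4). The third rests on the feature of K45 that [1] emphasizes: an agent may be absent from a world. Such absences can serve as working memory, as long as the input does not already contain them.

Section 2 fixes the definitions. Section 3 treats prime actions, and Section 4 treats serial states. Section 5 discusses earlier work and open questions. The longer proofs are in the Appendix.

## 2 Backgrounds

### 2.1 Epistemic Logic and Action Models

Let $A$ be a finite set of agents containing distinct agents $a$ and $b$. We write $\bar a=b$ and $\bar b=a$. Formulas are built from a countably infinite set $P$ of atoms by Boolean connectives and the operators $K_j$, $j\in A$. They have their standard Kripke semantics.

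We write $R_j(w)$ for the set of $j$-successors of $w$. A model is K45 if all its relations are transitive and Euclidean, that is,
$$v\in R_j(w)\ \Longrightarrow\ R_j(v)=R_j(w).$$
A *state* is a pointed K45 model, not necessarily finite. It is *serial* if every world reachable from the actual one has a successor for every agent.

An *action* is a finite K45 action model $N=(E,(R_j)_{j\in A},\mathrm{pre})$ with an actual event. The update $M*N$ has as worlds the pairs $(w,e)$ with $M,w\models\mathrm{pre}(e)$. Its relations are defined componentwise, and $(w,e)$ has the valuation of $w$. An action is *executable* at a state if the actual world satisfies the precondition of the actual event.

A *signature* is a finite action frame, and its *instances* are obtained by choosing preconditions and an actual event. A *$j$-cluster* of $N$ is a set of the form $R_j(e)$. A cluster is always considered together with its agent.

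**Remark 2.1.** In [1], truth is defined only for *applicable* formulas. Applicability is expressible in the standard semantics: put $\mathrm{app}(K_j\varphi)=\neg K_j\bot\wedge K_j\,\mathrm{app}(\varphi)$, with the evident Boolean clauses. Replacing each precondition $\varphi$ by $\mathrm{app}(\varphi)\wedge\varphi$ shows that our negative results also hold under that convention. Our positive results use the standard semantics, in which absence can be tested.

### 2.2 Learning Programs

The learning programs of [1] are the closed terms of the grammar
$$\alpha::=\ ?\varphi\ \mid\ L_B(\alpha,\dots,\alpha)\ \mid\ \alpha\cap\alpha\ \mid\ \psi|_B\,\alpha\ \mid\ X\ \mid\ \mu X.\alpha ,$$
where $B\subseteq A$. The two sides of $\cap$ must have the same precondition and disjoint groups of present agents. We recall the semantics in the form we need. Every occurrence $\beta$ of a subterm determines an event, whose set of $j$-successors we write $R_j(\beta)$.

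- The event of $?\varphi$ has precondition $\varphi$ and no successors.
- An occurrence $\ell=L_B(\alpha_1,\dots,\alpha_r)$ creates events $(\ell,1),\dots,(\ell,r)$ with the preconditions of the $\alpha_s$. Its own event is $(\ell,1)$. For $j\notin B$, $R_j(\ell,s)=R_j(\alpha_s)$. For $j\in B$, $R_j$ is an equivalence relation on these $r$ events: two are related if the corresponding arguments have the same $j$-successors up to bisimilarity.
- The event of $\beta\cap\gamma$ has the common precondition, and $R_j(\beta\cap\gamma)=R_j(\beta)\cup R_j(\gamma)$. At most one of these two sets is nonempty.
- The event of $\psi|_B\beta$ has precondition $\psi$. Its set of $j$-successors is $R_j(\beta)$ for $j\in B$, and is empty otherwise.
- The term $\mu X.\beta$ and the occurrences of $X$ that it binds denote the event of $\beta$.

The clauses for $R_j$ are read inductively. A program without $\mu$ is *basic*. Every S5 action is bisimilar to the action of a basic program [1, Proposition 3.8].

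The classes $\mathrm{kRLP}$ of [1] count "dependent" uses of $\mu$. This can be read as the number of variable names or as the nesting depth. A program of depth $k$ can be written with $k$ names. We prove lower bounds for the number of names and upper bounds for the depth, so both readings are covered.

### 2.3 Protocols

**Definition 2.2.** A *protocol* is any set $\Pi$ of nonempty finite sequences of actions. It *computes* an action $N$ on a class of states if the following hold at every state in the class:

1. $N$ is executable if and only if some sequence in $\Pi$ is executable;
2. every executable sequence in $\Pi$ gives a state bisimilar to the update by $N$.

A protocol with one sequence is an ordinary composition. A program built from actions by composition, choice and iteration, as in [4], denotes the protocol consisting of its runs. The test of $\varphi$ that leaves the state unchanged is the basic program $\varphi|_AL_A(?\top)$, which has two reachable events. So conditionals and while-loops are included.

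## 3 Prime Actions

**Definition 3.1.** In this paper an *automaton* consists of a finite set $Q=Q_a\sqcup Q_b$, an element $q_0\in Q_a$, and a nonempty finite alphabet $\Sigma$, such that:

- each $\sigma\in\Sigma$ acts as a permutation $q\mapsto q\sigma$ of $Q$ exchanging $Q_a$ and $Q_b$;
- $q\sigma\sigma\ne q$ for all $q$ and $\sigma$;
- every element of $Q$ is reachable from every other.

Identify the elements of $\Lambda=\Sigma\sqcup\{\#\}$ with distinct valuations of some finite set of atoms. Let $\chi_\lambda$ be the conjunction of literals describing $\lambda$.

The *censor* $N_Q$ is the following action. Its events are the actual event $o$, with precondition $\top$, and the pairs $(q,\lambda)\neq(q_0,\#)$, with precondition $\chi_\lambda$. Let $f_q$ be the set of events with first component $q$. We put $R_a(o)=f_{q_0}$ and, for $q\in Q_j$ and $\sigma\in\Sigma$,
$$R_j(q,\lambda)=f_q,\qquad R_{\bar j}(q,\sigma)=f_{q\sigma}.$$
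All other successor sets are empty.

The censor runs the automaton along every chain "$a$ considers it possible that $b$ considers it possible that …". It deletes a $\#$-world exactly when the automaton is at $q_0$.

**Example 3.2.** Let $n\ge2$.

1. The *cycle* $Z_{2n}$ has $Q=\mathbb Z_{2n}$, split by parity, and one letter, which adds $1$. Its censor uses one atom.
2. The automaton $B_n$ has $Q_j=\mathbb Z_n\times\{j\}$ and $\Sigma=\mathbb Z_n$, with
$$(r,a)\sigma=(r+\sigma,b),\qquad (r,b)\sigma=(r-\sigma+1,a).$$
Here $(r,j)\sigma\sigma=(r+1,j)$, and every element has $n$ distinct successors.

**Definition 3.3.** An action *covers* $Q$ if there are a nonempty set $\mathcal C$ of its $a$-clusters and $b$-clusters and a map $h:\mathcal C\to Q$ with the following property. For every $j$-cluster $c\in\mathcal C$ and every $\sigma\in\Sigma$ there is $e\in c$ such that
$$R_{\bar j}(e)\in\mathcal C,\qquad h(R_{\bar j}(e))=h(c)\sigma,\qquad e\notin R_{\bar j}(e).$$

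The map $h$ is necessarily onto. The last condition keeps the cover out of the parts of the model that are S5 for both agents. This is important because such parts cost no recursion.

**Theorem 3.4 (Primality).** *If a protocol $\Pi$ computes $N_Q$ on all K45 states, then some action occurring in $\Pi$ covers $Q$. If $\Pi$ is finite, it is enough that it computes $N_Q$ on finite K45 states.*

The proof is in Sections 6.1–6.3. The difficulty is that factors can communicate without losing information. For example, an action can add a truncated copy of a possible world if that copy is missing, and remove it if it is present. This is an involution, and later actions can read the bit that it flips.

We use inputs that already contain almost every finite $\#$-free pattern of beliefs. A counting argument shows that on such inputs each factor can only permute these patterns. Each factor must therefore be prepared for every message, and so it cannot rely on any.

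### 3.1 Two Consequences

**Theorem 3.5 (No finite basis).** *Let $n\geq2$. Every protocol computing the censor of $Z_{2n}$ on all K45 states contains an action with at least $2n$ events. Hence no finite set of K45 signatures generates all actions on K45 states under composition, choice and iteration.*

*Likewise, no finite set of arbitrary signatures generates all finite action models on arbitrary Kripke models, even for one agent.*

**Proof.** Take a cover given by Theorem 3.4. For each $j$-cluster $c\in\mathcal C$ choose $e\in c$ with $e\notin R_{\bar j}(e)$. This event lies in no $\bar j$-cluster and in no $j$-cluster other than $c$. So there are at least $|\mathcal C|\ge 2n$ events. The version for arbitrary models is proved at the end of Section 6.3. ∎

**Theorem 3.6 (Hierarchy under composition).** *For every $k\ge0$ there is a learning program with $k+1$ variables and $\mu$-depth $k+1$ whose action is not computed on all K45 states by any protocol of programs with at most $k$ variables each.*

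The proof is in Section 6.4. The programs in the protocol may be arbitrarily large, and may include all S5 actions.

## 4 Learning by One Recursion

On a serial input, every world from which an agent is absent must have been created by the protocol itself. This changes the answer.

### 4.1 A Normal Form

**Definition 4.1.** For $j\in A$ and $r\in\{0,1\}$ put
$$D_{j,0}=\ ?\top,\qquad D_{j,r+1}=\bigcap_{i\ne j}\top|_iL_i(D_{i,r}),$$
$$C_{j,2}=L_j\big(\top|_{A\setminus\{j\}}X,\ D_{j,2}\big),\qquad C_{j,r}=L_j\Big(\bigcap_{i\ne j}\top|_iC_{i,r+1},\ D_{j,r}\Big).$$
The *universal program* is $U=\mu X.\bigcap_{j\in A}\top|_jC_{j,0}$.

It depends only on $A$, it contains one $\mu$, and all its preconditions are $\top$.

**Theorem 4.2 (Normal form).** *For every action $N$ there is an S5 action $N^*$ with the same events such that $U$ followed by $N^*$ computes $N$ on all serial states. Thus, on serial states, every action is $U$ followed by a basic program. Protocols of basic programs alone do not suffice, even on S5 states.*

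The proof is in Section 6.5.

### 4.2 A Finite Basis

**Definition 4.3.** We use three schemes.

- $\mathrm{Grow}(\varphi)$ has the actual event $g$ with precondition $\top$, events $g_j$ ($j\in A$) with precondition $\varphi$, and an event $z$ with precondition $\neg\varphi$. Its relations are $R_j(g)=R_j(g_j)=\{g,g_j\}$ and $R_j(g_i)=R_j(z)=\{z\}$ for $i\ne j$.
- $\mathrm{Toss}_j(\varphi)$ is the S5 action with events $0$ and $1$, with preconditions $\varphi$ and $\top$ respectively. Only $j$ distinguishes them. Either may be actual.
- $\mathrm{Hear}(\psi,(\varphi_j)_{j\in A})$ has an actual event with precondition $\psi$ and events $u_j$ with precondition $\varphi_j$. The only $j$-successor of any event is $u_j$.

The last scheme is the mutual misperception used in [1] to motivate recursive learning. Toss is basic. Up to bisimilarity, Grow and Hear are respectively
$$\mu X.\bigcap_j\top|_jL_j\big(\top|_{A\setminus\{j\}}X,\ \varphi|_{A\setminus\{j\}}L_A(?\neg\varphi)\big),\qquad \mu X.\bigcap_j\psi|_jL_j\big(\varphi_j|_{A\setminus\{j\}}X\big).$$

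**Theorem 4.4 (Finite basis).** *Every action with $n$ events is computed on all serial states by one sequence of $(|A|+1)\lceil\log_2n\rceil+1$ instances of Grow, Toss and Hear.*

The intermediate states of this sequence need not be serial, and this cannot be avoided.

**Theorem 4.5.** *For every $n$ there is an S5 action $H$ with the following property. No protocol of actions with at most $n$ events computes $H$ on all finite S5 states while passing only through serial states on those inputs. In particular, no finite set of S5 signatures generates all S5 actions on finite S5 states.*

These two theorems are proved in Sections 6.6 and 6.7.

## 5 Concluding Remarks and Further Work

### 5.1 Related Works

The hierarchy theorem of [1, Theorem 4.15] concerns single programs up to bisimilarity. Theorem 3.6 separates the induced functions, and does so after closing each level under arbitrary protocols. Theorem 4.2 shows that such a separation is not automatic, since on serial states every level collapses to the first.

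Signatures and their program languages are due to Baltag, Moss and Solecki [4, 5]. They separate particular signatures, such as public and private announcement, by the expressive power of the resulting logics. French, Hales and Tay [9] give a language with tests, learning, choice and composition that represents every action model *up to any given modal depth*. Our results concern exact representation. Equality of the functions induced by two action models is studied by van Eijck, Ruan and Sadzik [8], and Li [15] minimizes single action models under this equality. We know of no earlier lower bound that applies to all decompositions over all finite sets of signatures.

Several ideas come from elsewhere.

- Our notion of primality is modelled on the irreducibility part of the Krohn–Rhodes theorem [13] and on the prime languages of Kupferman and Mosheiff [14]. For permutation automata see also [11]. In [11, 14] the factors are intersected and cannot rewrite one another's input.
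- Deriving surjectivity from injectivity by counting is the principle of the Garden of Eden theorem [16] and of Ax's theorem [3].
- Bounding recursion through the transition graph goes back to Eggan [7]. For variables, see Berwanger, Grädel and Lenzi [6].
- Storing bits in dead-end chains appears in the hardness proofs of Aucher and Schwarzentruber [2]. Coding events by fresh atoms is standard in symbolic dynamic epistemic logic [10]. Section 6.6 uses such a coding without fresh atoms.

### 5.2 Further Work

We do not know whether the least level of the hierarchy under composition containing a given action is computable. Our lower bounds do not cover factual change, or common knowledge in preconditions. The examples for Theorem 3.6 use about $\log_2k$ atoms, and we leave open whether a fixed number of atoms separates every level.

## 6 Appendix

In Sections 6.1–6.3 we fix an automaton $Q$. The letter $j$ ranges over $\{a,b\}$, and $d$ bounds the modal depth of the preconditions of the finitely many actions under consideration.

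### 6.1 Actions on Trees

A *finite tree* is, inductively, a finite set of *items* $(\lambda,y)$, where $\lambda\in\Lambda$ and $y$ is a finite tree. A *tree* is any set of items. The *paths* of a tree $x$ are the empty word and the words $\lambda w$ such that $(\lambda,y)\in x$ and $w$ is a path of $y$. The *height* of $x$ is the supremum of their lengths. The paths and height of an item $t$ are those of $\{t\}$. There are finitely many items of each height.

*Truncation* is defined by $x|0=\emptyset$ and $x|(n+1)=\{(\lambda,y|n):(\lambda,y)\in x\}$. An item of height less than $n$ belongs to $x$ if and only if it belongs to $x|n$.

Consider the K45 model whose worlds are the triples $(\lambda,x_a,x_b)$, where $x_a,x_b$ are trees and $\lambda$ gives the valuation, all other atoms being false. Write $\langle\lambda,x,y\rangle_j$ for the world with $x_j=x$ and $x_{\bar j}=y$. Its $j$-successors are the worlds $\langle\lambda',x,y'\rangle_j$ with $(\lambda',y')\in x$. Agents other than $a,b$ have no successors.

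Let $c$ be a $j$-cluster. For an event $e$, regarded as a member of $c$, put $e^+=R_{\bar j}(e)$. Call $e$ *enabled at* $(x,\lambda,y)$ if $\langle\lambda,x,y\rangle_j\models\mathrm{pre}(e)$. Define recursively
$$cx=\{(\lambda,e^+y):\ (\lambda,y)\in x,\ e\in c\text{ enabled at }(x,\lambda,y)\}.$$

**Lemma 6.1.**

1. *If $(\lambda,x_a,x_b)$ satisfies $\mathrm{pre}(e)$, its update by $e$ is bisimilar to $(\lambda,R_a(e)x_a,R_b(e)x_b)$.*
2. *If $\langle\lambda,x,y\rangle_j$ and $\langle\lambda',x',y'\rangle_j$ are bisimilar and $x,x'$ are finite, then $x=x'$.*
3. *The truth of a formula of depth at most $d$ at $(\lambda,x,y)$ depends only on $\lambda$, $x|d$ and $y|d$. The tree $(cx)|n$ depends only on $c$ and $x|(n+d)$.*
4. *Every path of $cx$ is a path of $x$.*

**Proof.** The correspondence in (1) is a bisimulation, because $R_j(e')=R_j(e)$ for $e'\in R_j(e)$. For (2), use induction on the sum of the heights of $x$ and $x'$. An item $(\nu,z)$ of $x$ gives a $j$-successor, which is matched by one given by some $(\nu,z')\in x'$. The induction hypothesis for $\bar j$ gives $z=z'$. The converse inclusion is symmetric. Part (3) follows by induction on the formula and then on $n$. Part (4) follows by induction on the length of the path. ∎

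We say that a property holds for $x$ *near* a tree $S$ if, for some $n$, it holds for all **finite** $x$ with $x|n=S|n$. We use the following facts freely.

- A property that holds near $cS$ holds of $cx$ for $x$ near $S$.
- For $x$ near $S$, a given item lies in $x$ if and only if it lies in $S$.
- If $S$ is finite, then $x=S$ for $x$ near $S$. If $S$ is infinite, the height of $x$ exceeds any given bound for $x$ near $S$.

Call a tree or item *plain* if $\#$ does not occur in it. Let $Y$ be the set of all plain items. A *rich* tree is a cofinite subset of $Y$. If $S$ is rich and $n\geq1$ exceeds the heights of all items in $Y\setminus S$, then $S$ contains every plain item of height $n$. Therefore:

$(\star)$ $S|n\subseteq S$. Moreover $\{t\}|n\subseteq S|n$ for every item $t$ of height greater than $n$ such that $\{t\}|n$ is plain.

Let $\mathcal X_q$ be the set of finite trees all of whose paths lie in
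$$\Sigma^*\cup\{v\#:v\in\Sigma^*,\ qv\neq q_0\}.$$
Every cluster maps $\mathcal X_q$ into itself, by Lemma 6.1(4). The cluster $f_q$ of the censor acts item by item, sends $(\sigma,y)$ to $(\sigma,f_{q\sigma}y)$, and fixes every tree in $\mathcal X_q$.

### 6.2 Faithful Clusters

Let $S$ be rich. The pair $(c,S)$ is *faithful for* $q$ if, for some $n$, the map $x\mapsto cx$ is injective on $\{x\in\mathcal X_q:x|n=S|n\}$.

For $\sigma\in\Sigma$ and rich $T$, an event $e\in c$ is *live for* $(c,S,\sigma,T)$ if it is enabled at $(S,\sigma,T)$ and $e^+T$ is infinite. Liveness does not depend on $q$.

**Lemma 6.2.** *Suppose that $(c,S)$ is faithful for $q$.*

1. *$cS$ is rich.*
2. *For each $n$, every $x'\in\mathcal X_q$ near $cS$ equals $cx$ for some $x\in\mathcal X_q$ with $x|n=S|n$.*
3. *For each $\sigma\in\Sigma$ and rich $T$, some event is live for $(c,S,\sigma,T)$. For every such event $e$, the pair $(e^+,T)$ is faithful for $q\sigma$.*
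4. *If $e$ is live for $(c,S,\sigma,T)$, $e'$ is live for $(c,S,\sigma,T')$, and $e^+T=e'^+T'$, then $T=T'$.*

**Proof.** For an item $t=(\lambda,y)$ put
$$F(t)=\{(\lambda,e^+y):e\in c\text{ enabled at }(S,\lambda,y)\},$$
and extend $F$ to trees by union. Each $F(t)$ is finite, its paths are paths of $t$, and $F(t)|k$ depends only on $\{t\}|(k+d)$. If $x|d=S|d$, then $cx=F(x)$.

Let $I_n$ be the set of items $t$ such that $\{t\}\in\mathcal X_q$ and $\{t\}|n$ is plain. Let $J_n$ consist of the items of $I_n$ of height greater than $n$. Then $I_n\setminus J_n$ is finite and $F(I_n)\subseteq I_n$. Choose $n_0\ge d$ that witnesses faithfulness and is large enough for $(\star)$.

*Each item has a private image.* By $(\star)$ and faithfulness, the map
$$Z\mapsto c\big((S|n_0)\cup Z\big)=F(S|n_0)\cup F(Z)$$
is injective on finite subsets $Z$ of $J_{n_0}$. Hence each $t\in J_{n_0}$ has an item $\pi(t)\in F(t)$ that lies in no $F(t')$ with $t'\in J_{n_0}\setminus\{t\}$. Otherwise $F(t)\subseteq F(Z)$ for some finite $Z\not\ni t$, and $Z$ and $Z\cup\{t\}$ would have the same image.

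*Almost every item is a private image.* The map $\pi$ is injective and does not increase height. Let $n\ge n_0$. For each $k$, it maps the items of $J_n$ of height at most $k$ into the finite set of items of $I_n$ of height at most $k$. It therefore misses at most $|I_n\setminus J_n|$ of the latter. This bound is independent of $k$, so
$$G_n=I_n\setminus\pi(J_n)$$
is finite. Write $G=G_{n_0}$. Since the images under $\pi$ are private,
$$F(t)\subseteq\{\pi(t)\}\cup G\qquad(t\in J_{n_0}).\tag{a}$$

(1) The same count shows that $\pi(Y\cap J_{n_0})$ is cofinite in $Y$. As $Y\cap J_{n_0}\subseteq S$, we have $\pi(Y\cap J_{n_0})\subseteq F(S)=cS\subseteq Y$.

(2) We may increase $n$. So assume $n\ge n_0$ and $n\ge k+d$, where $k$ exceeds all heights in $G$. For $t\in J_n$, the set $F(t)\cap G$ depends only on $\{t\}|n$. By $(\star)$, it is contained in $F(S|n)$.

Choose a finite $x_0$ with $S|n\subseteq x_0\subseteq S$ and $G_n\cap cS\subseteq F(x_0)$. Every $x'\in\mathcal X_q$ near $cS$ satisfies
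$$F(x_0)\subseteq x'\subseteq I_n,\qquad x'\cap G_n=cS\cap G_n .$$
Put $x=x_0\cup\{t\in J_n:\pi(t)\in x'\}$. Then $x\in\mathcal X_q$ and $x|n=S|n$, so $cx=F(x)$. By (a) and the preceding paragraph, $F(x)\subseteq x'$. Conversely, an item of $x'$ either lies in $G_n$, and hence in $F(x_0)$, or is $\pi(t)$ for some $t\in x$. So $cx=x'$.

(3) For $y\in\mathcal X_{q\sigma}$ near $T$, the item $(\sigma,y)$ lies in $J_{n_0}$, and the same events are enabled at $(S,\sigma,y)$ as at $(S,\sigma,T)$. If none were live, $F(\sigma,y)$ would be the same finite set for all such $y$ near $T$. There are infinitely many such $y$, namely $T|k$ for large $k$. This contradicts the injectivity of $\pi$.

Let $e$ be live. For $y$ near $T$, the item $(\sigma,e^+y)$ is higher than all items of $G$. So (a) gives
$$(\sigma,e^+y)=\pi(\sigma,y)\qquad\text{for }y\in\mathcal X_{q\sigma}\text{ near }T.\tag{b}$$
Thus $(e^+,T)$ is faithful for $q\sigma$.

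(4) Suppose $T\ne T'$. Choose $n$ such that $T|n\ne T'|n$ and $n$ witnesses (b) for both $(e,T)$ and $(e',T')$. Apply (2) to the faithful pairs $(e^+,T)$ and $(e'^+,T')$. For large $k$ we obtain $y,y'\in\mathcal X_{q\sigma}$ with
$$y|n=T|n,\qquad y'|n=T'|n,\qquad e^+y=(e^+T)|k=e'^+y'.$$
Then $y\ne y'$ but $\pi(\sigma,y)=\pi(\sigma,y')$, a contradiction. ∎

### 6.3 Proof of Theorem 3.4

Fix $\lambda\in\Lambda$. The censor is executable everywhere, so some sequence $N_1,\dots,N_m$ in $\Pi$ is executable at $(\lambda,Y,\emptyset)$. By Lemma 6.1, a given sequence is executable there if and only if it is executable at $(\lambda,x,\emptyset)$, for $x$ near $Y$. So if $\Pi$ is finite, we can find such a sequence by using the finite state generated by $(\lambda,Y|n,\emptyset)$ for large $n$. From now on, correctness is used only on finite states.

A *configuration* is a tuple $(q,S_0,c_1,\dots,c_m)$, where $q\in Q_j$ for some $j$, the tree $S_0$ is rich, each $c_i$ is a $j$-cluster of $N_i$, and
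$$c_m\cdots c_1x=f_qx\quad\text{for all }x\text{ near }S_0.$$
Here $x$ is not restricted to $\mathcal X_q$. We write $S_i=c_iS_{i-1}$. By Lemma 6.1(1,2), we obtain a configuration by taking $q_0$, $Y$, and the $a$-clusters of the actual events.

**Lemma 6.3.** *Let $(q,S_0,c_1,\dots,c_m)$ be a configuration.*

1. *All $S_i$ are rich, and each $(c_i,S_{i-1})$ is faithful for $q$.*
2. *For every $\sigma\in\Sigma$ and $r\in\{1,\dots,m\}$ there is a configuration $(q\sigma,T_0,e_1^+,\dots,e_m^+)$, with $T_i=e_i^+T_{i-1}$, such that $T_{r-1}=Y$ and each $e_i$ is live for $(c_i,S_{i-1},\sigma,T_{i-1})$.*

**Proof.** (1) We show by induction that $S_{i-1}$ is rich and that $c_m\cdots c_i$ is injective on the trees of $\mathcal X_q$ near $S_{i-1}$. For $i=1$ this holds because $f_q$ fixes $\mathcal X_q$ pointwise. If it holds for $i$, then $(c_i,S_{i-1})$ is faithful for $q$, so $S_i$ is rich. By Lemma 6.2(2), distinct trees of $\mathcal X_q$ near $S_i$ have preimages in the set on which $c_m\cdots c_i$ is injective. So $c_m\cdots c_{i+1}$ separates them.

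(2) For each $i$ and each rich $T$, choose an event $e$ live for $(c_i,S_{i-1},\sigma,T)$, and put $\theta_i(T)=e^+T$. By Lemma 6.2, $\theta_i$ is an injective map from rich trees to rich trees.

Take any rich $T_0$. Put $T_i=\theta_i(T_{i-1})$, and let $e_i$ be the events chosen. We check that these data form a configuration. Fix $n$ large enough for $(\star)$ at $S_0$, and such that every finite $x$ with $x|n=S_0|n$ satisfies
$$c_m\cdots c_1x=f_qx,\qquad (c_i\cdots c_1x)|d=S_i|d\quad(0\le i\le m).$$
For $y$ near $T_0$ put $x=(S_0|n)\cup\{(\sigma,y)\}$ and $y_i=e_i^+\cdots e_1^+y$. Then $x|n=S_0|n$ and $y_i|d=T_i|d$. So $e_i$ is enabled at $(c_{i-1}\cdots c_1x,\sigma,y_{i-1})$, and induction gives $(\sigma,y_i)\in c_i\cdots c_1x$. In particular,
$$(\sigma,y_m)\in f_qx=(S_0|n)\cup\{(\sigma,f_{q\sigma}y)\}.$$
Since $T_m$ is infinite, $y_m$ has height greater than $n$ for $y$ near $T_0$. Hence $y_m=f_{q\sigma}y$, as required.

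Taking $y=T_0|k$ for large $k$ gives $y_m=y$, and so $T_m=T_0$. Thus $\theta_m\cdots\theta_1$ is the identity. Then $\theta_m$ is surjective, hence bijective, so $\theta_{m-1}\cdots\theta_1$ is surjective. Continuing in this way, every $\theta_i$ is bijective. We can therefore choose $T_0$ with $T_{r-1}=Y$. ∎

Call an index $i$ *confused* in a configuration if $(c_i,S_{i-1})$ is faithful for two distinct elements of $Q$. Letters act injectively on $Q$. So by Lemma 6.2(3), a confused index remains confused in the configurations given by Lemma 6.3(2).

**Lemma 6.4.** *In no configuration are all indices confused.*

**Proof.** Suppose that they are. Take $n$ large enough for $(\star)$ at $S_0$, and such that the following hold for every finite $x$ with $x|n=S_0|n$:

- $c_m\cdots c_1x=f_qx$;
- for each $i$, the tree $c_{i-1}\cdots c_1x$ agrees with $S_{i-1}$ to a depth witnessing both instances of faithfulness of $(c_i,S_{i-1})$.

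Choose $v\in\Sigma^*$ with $|v|>n$ and $qv=q_0$. Let $t$ and $t'$ be the non-branching items that spell $v$ and $v\#$. Put $x=(S_0|n)\cup\{t\}$ and $x'=(S_0|n)\cup\{t'\}$. Then $x\ne x'$ and $x|n=x'|n=S_0|n$, while $f_qx=f_qx'$.

For each $i$, the word $v$ sends at most one of the two elements witnessing confusion to $q_0$. So $(c_i,S_{i-1})$ is faithful for some $q_i$ with $q_iv\ne q_0$. All paths of $c_{i-1}\cdots c_1x$ and $c_{i-1}\cdots c_1x'$ lie in $\Sigma^*\cup\{v\#\}$, so both trees belong to $\mathcal X_{q_i}$. By induction, $c_i\cdots c_1x\ne c_i\cdots c_1x'$ for every $i$. For $i=m$ this is a contradiction. ∎

Choose a configuration whose set $D$ of confused indices is as large as possible, and choose $r\notin D$. The configurations whose set of confused indices is $D$ are closed under the step of Lemma 6.3(2). Let $\mathcal C$ be the set of clusters $c_r$ occurring in such configurations with $S_{r-1}=Y$. It is nonempty by that lemma.

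For $c\in\mathcal C$, the pair $(c,Y)$ is faithful for exactly one element $h(c)$ of $Q$. By Lemma 6.3, for each $\sigma$ there is an event $e$, live for $(c,Y,\sigma,Y)$, with $e^+\in\mathcal C$ and $h(e^+)=h(c)\sigma$.

It remains to show that $e\notin e^+$. Suppose that $e\in c'=e^+$. The worlds $\langle\sigma,Y,Y\rangle_a$ and $\langle\sigma,Y,Y\rangle_b$ coincide, so $e$ is also enabled at $(Y,\sigma,Y)$ as a member of $c'$. In that role its next cluster is $c$, and $cY$ is infinite. Hence $e$ is live for $(c',Y,\sigma,Y)$. By Lemma 6.2(3), $(c,Y)$ is faithful for $h(c)\sigma\sigma\ne h(c)$, a contradiction. So $N_r$ covers $Q$. ∎

**Arbitrary models.** For the second part of Theorem 3.5, use the one-agent model with worlds $(\lambda,x)$, whose successors are the items of $x$. Clusters are now the sets $R_a(e)$, with $e^+=R_a(e)$. An event $e$ is enabled at $(x,\lambda,y)$ if $(\lambda,y)\models\mathrm{pre}(e)$. In the censor put $R_a(o)=f_{q_0}$, $R_a(q,\sigma)=f_{q\sigma}$ and $R_a(q,\#)=\emptyset$.

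The update of $(\lambda,x)$ by $e$ is bisimilar to $(\lambda,R_a(e)x)$, and the rest of Lemma 6.1 holds by the same inductions. Lemmas 6.2–6.4 and the construction of $h$ use only that lemma, the definition of $cx$, and the stated properties of $f_q$. They therefore apply unchanged, with agents ignored. As $h$ is onto, $N_r$ has at least $|Q|$ distinct successor sets, and so at least $|Q|$ events. ∎

### 6.4 Proof of Theorem 3.6

*Lower bound.* Suppose that every element of $Q$ has $n$ distinct successors, and that the action of a program $\alpha$ covers $Q$. We show that $\alpha$ uses at least $n$ variable names.

Each $j$-cluster $c\in\mathcal C$ is nonempty. By the inductive clauses for $R_j$, it is an equivalence class of events created by a unique occurrence $\ell(c)$ of some $L_B$ with $j\in B$. Choose $c$ such that $\ell=\ell(c)=L_B(\alpha_1,\dots,\alpha_r)$ is shortest. Since $c$ contains an event $e\notin R_{\bar j}(e)$, we have $\bar j\notin B$.

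The cover provides $n$ distinct $\bar j$-clusters $c'\in\mathcal C$, each of the form $R_{\bar j}(\alpha_s)$. The occurrence $\ell(c')$ is not $\ell$, because $\bar j\notin B$. It is not inside $\ell$, by minimality.

The derivation of $R_{\bar j}(\alpha_s)=c'$ is a chain of occurrences from $\alpha_s$ to $\ell(c')$, along which $R_{\bar j}$ is constantly $c'$. Each step passes to an immediate subterm, or from a variable to its binder. The chain must leave $\ell$, so it passes through a variable $X$ free in $\ell$ with $R_{\bar j}(X)=c'$. All free occurrences of one name in $\ell$ have the same binder. The $n$ clusters therefore require $n$ names.

*Upper bound.* For $V\subseteq Q_a$ and $q\in Q_j$, define by recursion
$$\beta_q^V=L_j\big((\chi_\sigma|_{\bar j}\,\alpha^V_{q\sigma})_{\sigma\in\Sigma},\ ?\chi_\#\big),\qquad
\alpha_q^V=\begin{cases}X_q&q\in V,\\ \mu X_q.\beta_q^{V\cup\{q\}}&q\in Q_a\setminus V,\\ \beta_q^V&q\in Q_b,\end{cases}$$
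omitting the argument $?\chi_\#$ when $q=q_0$. The recursion terminates, since every second step either stops or enlarges $V$. No argument of $L_j$ has a $j$-successor, so the events it creates form one cluster, which is a copy of $f_q$. Hence $\top|_a\alpha_{q_0}^\emptyset$ is bisimilar to $N_Q$. It has at most $|Q_a|$ variables and depth at most $|Q_a|$.

For $k\ge1$, apply both bounds and Theorem 3.4 to $B_{k+1}$. For $k=0$ use $Z_4$. There the inner $\mu$ binds nothing and can be dropped, and the lower bound applies with $n=1$. ∎

### 6.5 Proof of Theorem 4.2

From now on $i$ and $j$ range over $A$ when they denote agents, and we discard unreachable worlds of the input. Call a K45 model *$k$-marked* if its worlds are divided into *core* worlds and *tokens*, each token having an owner in $A$ and a rank below $k$, such that:

- **(M1)** for each $j$, every core world has a core $j$-successor, and its other $j$-successors are core worlds or tokens owned by $j$;
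- **(M2)** if a token has owner $j$ and rank $r$, and $i\ne j$, then its $i$-successors are tokens owned by $i$ of rank below $r$, and one of them has rank $r-1$ if $r>0$.

Put $\delta_{j,0}=\bot$ and $\delta_{j,s+1}=\bigwedge_{i\ne j}K_i\delta_{i,s}$. By induction on $s$, using $|A|\geq2$, the formula $\delta_{j,s}$ fails at core worlds. It holds at a token of owner $j$ and rank $r$ exactly when $r<s$. Put
$$\kappa_k=\bigwedge_j\neg\delta_{j,k},\qquad \tau_{j,r}=\delta_{j,r+1}\wedge\neg\delta_{j,r},\qquad \mathrm{mark}_{j,r}=\neg K_j\neg\tau_{j,r}.$$
Then $\kappa_k$ defines the core. At a core world, $\mathrm{mark}_{j,r}$ says that some $j$-successor is a token of rank $r$.

For $\kappa=\kappa_k$, let $\varphi^\kappa$ be the relativization of $\varphi$, given by $(K_j\psi)^\kappa=K_j(\kappa\to\psi^\kappa)$. Suppose that the projection of the core to a model $M$ is a bisimulation. Then $\varphi^\kappa$ holds at a core world if and only if $\varphi$ holds at its projection.

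*The normal form.* Let $M$ be serial, and consider only the reachable events of $U$. Each occurrence of $C_{j,r}$ creates a two-event $j$-cluster, which we say has *colour* $r$. We classify the worlds of $M*U$ by their events.

- The actual event and the first events of these clusters give core worlds.
- The second event of $C_{j,r}$ and the event of $L_j(D_{j,r})$ give tokens of owner $j$ and rank $r$.

Since $M$ is serial, $M*U$ is $3$-marked. Each coloured cluster has exactly one core event, so the projection of the core to $M$ is a bisimulation. At a core world, $\mathrm{mark}_{j,r}$ holds exactly when the $j$-cluster of its event has colour $r$.

At the actual event all colours are $0$. At the core event of a $j$-cluster of colour $r$, all other agents have colour $r+1$ modulo $3$. Hence
$$\mathrm{own}_j=\bigvee_{r\in\mathbb Z_3}\Big(\mathrm{mark}_{j,r}\wedge\bigwedge_{i\ne j}\mathrm{mark}_{i,r+1}\Big)$$
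holds at a core world exactly when its event belongs to a $j$-cluster. This happens for no agent at the actual event, and for exactly one agent at every other core event.

Let $\kappa=\kappa_3$. Give $N^*$ the events and the actual event of $N$. Make $e$ and $e'$ equivalent for $j$ when $R_j(e)=R_j(e')$ in $N$, and put
$$\mathrm{pre}^*(e)=\kappa\wedge\mathrm{pre}(e)^\kappa\wedge\bigwedge\{\neg\mathrm{own}_j:e\notin R_j(e)\}.$$
At the actual world, $N^*$ is executable after $U$ if and only if $N$ is executable.

The $j$-successors of $((w,u),e)$ are the worlds $((w',u'),e')$ such that $w'\in R_j(w)$, $u'$ is the core event of $R_j(u)$, $M,w'\models\mathrm{pre}(e')$, and
$$R_j(e')=R_j(e),\qquad e'\in R_j(e').$$
Since $N$ is K45, the last two conditions together say that $e'\in R_j(e)$. So $((w,u),e)\mapsto(w,e)$ is a bisimulation from $M*U*N^*$ to $M*N$.

*Recursion is needed.* Take the S5 state with one $p$-world, one $\neg p$-world and universal relations. Apply Hear with $\psi=\top$, $\varphi_a=p$ and $\varphi_b=\neg p$. The result has an infinite path from the actual world that alternates $a$ and $b$, and $K_ap\wedge K_b\neg p$ holds everywhere.

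In a basic program, a $j$-step either stays within an occurrence of $L_B$ with $j\in B$, or passes to a proper subterm. An infinite alternating path therefore ends up among events that are reflexive for both $a$ and $b$. After any sequence of basic programs, such a path thus reaches a world that is reflexive for both agents. There $K_ap\wedge K_b\neg p$ fails. So the two results are not bisimilar. ∎

### 6.6 Proof of Theorem 4.4

Let $N$ have $n$ events and actual event $e_0$, and put $k=\lceil\log_2n\rceil$. For each $j$, code the $j$-clusters of $N$ injectively by words in $\{0,1\}^k$. Let $\gamma(e)=(\gamma_j(e))_{j\in A}$, where $\gamma_j(e)$ is the code of $R_j(e)$. A serial model $M$ is $0$-marked, with every world in the core.

*Growing tokens.* Apply $\mathrm{Grow}(\kappa_0),\dots,\mathrm{Grow}(\kappa_{k-1})$. We claim that after $s$ steps the model is $s$-marked, its core is isomorphic to $M$, and all $\mathrm{mark}_{j,r}$ with $r<s$ hold throughout the core.

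For the inductive step, let $w$ be a core world and $v$ a token. Declare $(w,g)$ to be core, and $(w,g_j)$ to be a token of owner $j$ and rank $s$. Give $(v,g)$ and $(v,z)$ the owner and rank of $v$. Condition (M1) is immediate, and the copies of $v$ inherit (M2). For $i\ne j$, the $i$-successors of $(w,g_j)$ are the pairs $(v,z)$ with $v$ a token in $R_i(w)$. These have all ranks below $s$, so (M2) holds for $(w,g_j)$. The world $(w,g)$ keeps the old marks and gains $\mathrm{mark}_{j,s}$ for each $j$.

*Guessing codes.* Put $\kappa=\kappa_k$. For each $j\in A$ and $r<k$, apply
$$\mathrm{Toss}_j\big(\neg(\tau_{j,r}\wedge\neg K_j\neg\kappa)\big),$$
with bit $r$ of $\gamma_j(e_0)$ as the actual event. Event $0$ fails exactly at the tokens of owner $j$ and rank $r$ that have a core $j$-successor. By the K45 property and (M2), these are not $j$-successors of tokens with another owner. So the model stays $k$-marked. On the core, $\mathrm{mark}_{j,r}$ now records the outcome of the toss, and the other marks are unchanged.

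At the end, the core consists of all pairs $(w,\eta)$ with $w\in M$ and $\eta\in(\{0,1\}^k)^A$. The core $j$-successors of $(w,\eta)$ are the pairs $(w',\eta')$ with $w'\in R_j(w)$ and $\eta'_j=\eta_j$. So the projection to $M$ is a bisimulation. The condition $\eta=\gamma(e)$ is expressed by a conjunction $\Gamma_e$ of marks and negated marks.

*Checking codes.* Finally apply Hear with
$$\psi=\mathrm{pre}(e_0)^\kappa,\qquad \varphi_j=\kappa\wedge\bigvee_{e:\ e\in R_j(e)}\big(\Gamma_e\wedge\mathrm{pre}(e)^\kappa\big).$$
The whole sequence is executable exactly when $N$ is. Relate each world $(w,e)$ of $M*N$ to all resulting worlds over $(w,\gamma(e))$. The $j$-successors of such a world lie over exactly the pairs $(w',\gamma(e'))$ with
$$w'\in R_j(w),\qquad M,w'\models\mathrm{pre}(e'),\qquad e'\in R_j(e'),\qquad \gamma_j(e')=\gamma_j(e).$$
The last two conditions say that $e'\in R_j(e)$. So the relation is a bisimulation, and it links the actual worlds. We have used $k+|A|k+1$ actions. ∎

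### 6.7 Proof of Theorem 4.5

Put $\ell=(2^n)!$. The events of $H$ are the elements of $\mathbb Z_{10\ell}$, and $0$ is actual. The $a$-classes are the sets $\{2s,2s+1\}$, and the $b$-classes are the sets $\{2s-1,2s\}$. Other agents distinguish all events. Using distinct atoms $p_g$, put $\mathrm{pre}(h)=\bigwedge_{g\neq h}\neg p_g$.

Suppose that a protocol as in the statement exists. Let $O$ be the one-world S5 state in which all atoms are false. Some sequence $N_1,\dots,N_m$ of the protocol is executable at $O$. By the reduction axioms for action models [5], its executability is expressed by a modal formula. Let $d$ bound the depth of this formula and of all preconditions in the sequence. Take $L>4\ell+d$.

Let $M$ be the S5 model with worlds $w_0,\dots,w_{2L}$ and $v_g$ ($g\in\mathbb Z_{10\ell}$), and actual world $w_L$. Its non-singleton $a$-classes are the sets $\{w_{2s},w_{2s+1}\}$. Its non-singleton $b$-classes are the sets $\{w_{2s-1},w_{2s}\}$ and $\{w_0\}\cup\{v_g:g\in\mathbb Z_{10\ell}\}$. Other agents distinguish all worlds. The atom $p_g$ holds only at $v_g$, a further atom $p$ holds only at $w_{2L}$, and all other atoms are false.

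This state agrees with $O$ up to depth $d$, so the sequence is executable. Its result $M'$ is bisimilar to $M*H$.

*Step 1. If a world of $M'$ or of $M*H$ lies over $w_x$ and is bisimilar to $(w_{x'},h)$, then $x=x'$.*

From $(w_{x'},h)$, the nearest world satisfying some $p_g$ is at distance $x'+1$, and the nearest $p$-world is at distance $2L-x'$. From a world over $w_x$ these distances are at least $x+1$ and $2L-x$. Bisimilarity preserves both distances, so $x=x'$.

*Step 2. If $(w_x,h)$ and $(w_x,h')$ are bisimilar, then $h$ and $h'$ lie in the same $j$-class, where $j=b$ for even $x$ and $j=a$ for odd $x$.*

For $x=0$, the atoms $p_g$ true at $b$-successors identify the $b$-class. Let $x>0$, and let $g$ be in the $j$-class of $h$. By Step 1, the successor $(w_{x-1},g)$ is matched by some $(w_{x-1},g')$ with $g'$ in the $j$-class of $h'$. By induction, $g$ and $g'$ lie in the same $\bar j$-class. So both $\bar j$-classes that meet the class of $h$ also meet the class of $h'$. On a cycle with at least six events, this forces the two $j$-classes to be equal.

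*Step 3. In $M'$, the same worlds over $w_L$ are reached from the actual world by $(ab)^\ell$ and by $(ab)^{2\ell}$.*

Let $E_i$ be the set of events of $N_i$ whose preconditions hold in $O$. Consider a reachable world of an intermediate state that lies over some $w_x$ with $|x-L|\le4\ell$. All worlds within $d$ steps of it are serial and make all atoms false. So it agrees with $O$ up to depth $d$, and the events of $N_i$ executable there are exactly those of $E_i$.

Let $W_i(s)$ be the set of events reached from the actual event of $N_i$ by $(ab)^s$ within $E_i$. For $s\le2\ell$, the worlds of $M'$ over $w_L$ reached by $(ab)^s$ form exactly the set
$$\{w_L\}\times W_1(s)\times\dots\times W_m(s).$$
One inclusion follows by projecting a path. The other follows by lifting the constant path at $w_L$ through $N_1,\dots,N_m$ in turn.

The sequence $W_i(s)$ is an orbit of a map on a set with at most $2^n$ elements. Its preperiod is at most $\ell$ and its period divides $\ell$. Hence $W_i(\ell)=W_i(2\ell)$, which proves Step 3.

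The world $(w_L,4\ell)$ of $M*H$ is reached by $(ab)^{2\ell}$. A matching world of $M'$ lies over $w_L$ by Step 1, so by Step 3 it is also reached by $(ab)^\ell$. It is therefore bisimilar to a world of $M*H$ reached by $(ab)^\ell$. By Step 1, that world is $(w_L,h)$ for some $h$ with $-2\ell\le h\le2\ell$. But $h$ and $4\ell$ share no class in $\mathbb Z_{10\ell}$, which contradicts Step 2.

The last assertion of the theorem follows because S5 actions take S5 states to S5 states. ∎
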